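# A Short Proof of the Wall-Time Regret Bound for SP²EC

Claude

*Autonomous unpublished manuscript*

## Abstract

SP²EC is a bandit algorithm that chooses a draft model in each round of self-speculative decoding. Huang et al. (2026) proved that its wall-time regret is at most $\mathrm H\ln\mathbb E[\tau]+O(1)$, where $\tau$ is the number of rounds and $\mathrm H$ involves only the best arm and its neighbors. Most of their proof is a case analysis of the rounds in which the empirical leader is suboptimal. We replace it with one chain of inequalities that applies to optimal and suboptimal leaders alike. The theorem then follows by counting, with the same hypotheses and the same $\mathrm H$, and the only concentration tool is the Azuma–Hoeffding inequality. The argument also shows that the algorithm's forced pulls can be deleted, and that $\mathrm H$ can be replaced by $(1+\eta)\mathrm H/8$ for any $\eta>0$.

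## 1 Introduction

Speculative decoding speeds up a language model by letting a cheaper draft model propose tokens for it to verify (Leviathan et al., 2023; Chen et al., 2023). A larger drafter gets more tokens accepted but takes longer to run. Huang et al. (2026) model this trade-off as a bandit problem whose throughput has a single peak. Their algorithm, SP²EC, applies an upper confidence bound (UCB) rule to the empirically fastest arm, called the *leader*, and its neighbors.

The difficult part of their main theorem is that a suboptimal arm leads only $O(1)$ times in expectation. Their proof splits these times in two, according to how often a better neighbor has been sampled. One part is controlled by a concentration inequality at stopping times. The other is split into two further cases and mapped, at most twelve-to-one, into three sets of estimation errors. This raises a question: *Does a suboptimal leader need an analysis of its own, or can the ordinary UCB argument cover it?*

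The ordinary argument covers it after one observation. We make three contributions.

- We give one inequality for every leader. The arm chosen by the UCB rule has an estimate no larger than the leader's and an index no smaller, so its confidence radius is at least the leader's. Its radius therefore controls the estimation errors of both arms.
- We derive Theorem 4.1 of Huang et al. (2026) from this inequality by counting along each sample path. We never track how often the better neighbor is sampled. We also need neither their stopping-time lemma, the self-normalized bound of Abbasi-Yadkori et al. (2011), nor the inversion lemma of Antos et al. (2010).
- We show that the same proof works without forced pulls, and that a few more lines reduce the leading coefficient by a factor arbitrarily close to 8.

**Related Works.** SP²EC and its original analysis follow the pattern of OSUB (Combes and Proutiere, 2014). The closest precedent for our approach is the work of Saber et al. (2020, 2021). They observe that the arm selected by their algorithm IMED-UB has been pulled no more often than the leader, and our comparison of radii is the UCB counterpart of that observation. Appendix A gives a fuller comparison.

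## 2 Preliminaries

**Speculative decoding** uses a target model $P$, a draft model $Q$ and a draft length $L\ge1$. In one round, $Q$ proposes $L$ tokens, which are examined in order. A proposed token $v$ is kept with probability $\min\{1,P(v)/Q(v)\}$, both distributions being conditioned on the current prefix. The first rejected token is replaced by a sample from the normalization of $[P-Q]_+$, and the round ends. If none is rejected, one more token is drawn from $P$. A round thus outputs between $1$ and $L+1$ tokens.

**Multi-armed bandits** describe the choice among $K\ge2$ draft models, or *arms*. Fix the prompt. In round $t$, a selection rule chooses $I_t\in[K]$ from the history. The round outputs $X_t\in[1,L+1]$ tokens and takes a known time $c_{I_t}>0$. Decoding stops in the round $\tau$ that outputs the end-of-sequence token. As in Huang et al. (2026), that token is the last one of its round.

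Let $\mathcal F_{t-1}$ be generated by the arms and tokens of the rounds before $t$, together with $I_t$ if $t\le\tau$. Then $\{t\le\tau,\ I_t=k\}\in\mathcal F_{t-1}$. We write $T_k(t)$ for the number of pulls of arm $k$ in the first $t$ rounds, and $\hat\mu_k(t)$ for their average token count.

## 3 Formulation of Adaptive Self-Speculative Decoding

The model and the two lemmas in this section are due to Huang et al. (2026). We prove both lemmas in Appendix C, so no result of that paper is assumed.

**Wall-Time Regret.** The wall time of a selection rule is $\sum_{t=1}^{\tau}c_{I_t}$. Its *wall-time regret*, $\mathrm{WTReg}$, is its expected wall time minus the least expected wall time of any rule on the same $K$ arms.

### 3.1 Accepted Tokens and Time Cost

**Assumption 3.1 (Stationary means).** There are $\mu_1,\dots,\mu_K\in[1,L+1]$ such that, under any selection rule, $\mathbb E[X_t\mid\mathcal F_{t-1}]=\mu_{I_t}$ on $\{t\le\tau\}$.

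The token counts need not be independent of each other or of $\tau$.

**Assumption 3.2 (Diminishing returns).** The sequence $k\mapsto\mu_k$ is nondecreasing and concave.

**Assumption 3.3 (Affine cost).** The sequence $k\mapsto c_k$ is affine.

In the original formulation, the cost is affine in the number of retained components and the arms are spaced at equal cost increments. This gives Assumption 3.3.

The *speed* of arm $k$ is $\nu_k=\mu_k/c_k$. As in the original, the fastest arm $i^*$ is assumed unique. Define

$$
\Delta_k=\nu_{i^*}-\nu_k,\qquad w_k=c_k-\frac{\mu_k}{\nu_{i^*}}=\frac{c_k\Delta_k}{\nu_{i^*}}\in[0,c_k].
$$

Thus $w_k$ is the time lost on average by one pull of arm $k$.

**Lemma 3.4.** Under Assumption 3.1, any rule with $\mathbb E[\tau]<\infty$ satisfies $\mathrm{WTReg}=\mathbb E\big[\sum_{t=1}^{\tau}w_{I_t}\big]$.

### 3.2 The Single-Peak Structure

Let $\mathcal N(i)=\{i-1,i,i+1\}\cap[K]$.

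**Lemma 3.5.** Under Assumptions 3.2 and 3.3, every suboptimal arm has a strictly faster neighbor. That is,

$$
\gamma:=\min_{i\ne i^*}\Big(\max_{j\in\mathcal N(i)}\nu_j-\nu_i\Big)>0 .
$$

## 4 The SP²EC Algorithm and Its Regret

For integers $n,s\ge1$, let

$$
b(n,s)=\frac L2\sqrt{\frac{1+n}{n^2}\Big(1+2\ln\big(3s^2\sqrt{1+n}\big)\Big)} .
$$

> **Algorithm 1: SP²EC** (Huang et al., 2026)
>
> Pull arms $1,\dots,K$ in turn, unless decoding stops first. Then, for each $t$ with $K\le t<\tau$:
>
> 1. Compute $\hat\nu_j(t)=\hat\mu_j(t)/c_j$ for all $j$, and choose a leader $\ell_t\in\arg\max_{j\in[K]}\hat\nu_j(t)$.
> 2. Compute the *local time* $s_t=\#\{u:K\le u\le t,\ \ell_u=\ell_t\}$ and the radii $r_j(t)=b(T_j(t),s_t)/c_j$.
> 3. If $s_t\equiv1\pmod 3$, pull $I_{t+1}=\ell_t$. This is a *forced* pull.
> 4. Otherwise, pull $I_{t+1}\in\arg\max_{j\in\mathcal N(\ell_t)}\big(\hat\nu_j(t)+r_j(t)\big)$.

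Ties may be broken in any non-anticipating way. The hardness parameter is

$$
\mathrm H=\sum_{k\in\mathcal N(i^*)\setminus\{i^*\}}\frac{8L^2}{\nu_{i^*}c_k\Delta_k}
=\sum_{k\in\mathcal N(i^*)\setminus\{i^*\}}w_k\,\frac{8L^2}{(c_k\Delta_k)^2}.
$$

**Theorem 4.1** (Huang et al., 2026). *Suppose that Assumptions 3.1–3.3 hold and $\mathbb E[\tau]<\infty$. Then SP²EC satisfies*

$$
\mathrm{WTReg}\le \mathrm H\ln\mathbb E[\tau]+C,
$$

*where $C$ depends only on $K$, $L$ and $(\mu_k,c_k)_{k\in[K]}$.*

The full proof, with a formula for $C$, is in Appendix B.1. Its idea is as follows. Suppose that $i$ leads, Line 4 selects $k$, and every estimate is within its radius of the truth. Since $\hat\nu_k\le\hat\nu_i$ and $\hat\nu_i+r_i\le\hat\nu_k+r_k$, we have $r_i\le r_k$. Hence every $j\in\mathcal N(i)$ satisfies

$$
\nu_j\le\hat\nu_j+r_j\le\hat\nu_k+r_k\le\min\{\nu_i,\nu_k\}+2r_k .
$$

With $\nu_k$ in place of the minimum, this is the usual UCB inequality. With $\nu_i$, it shows that under a suboptimal leader the selected arm has radius at least $\gamma/2$, *whichever arm it is*. Such an arm has been pulled only $O(1+\ln s_t)$ times. The number $N$ of rounds with a suboptimal leader therefore satisfies $N\le N/3+O(1+\ln N)$, where $N/3$ accounts for the forced pulls. So $N$ is bounded.

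The same argument gives two improvements, proved in Appendix B.2.

**Proposition 4.2.** *(a) Theorem 4.1 remains true, with the same $C$, if Line 3 is deleted and Line 4 is always used.*

*(b) For either version of the algorithm and any $\eta>0$, the coefficient $\mathrm H$ can be replaced by $(1+\eta)\mathrm H/8$, with $C$ depending also on $\eta$.*

## 5 Conclusion

The wall-time regret bound for SP²EC follows from one union bound, one deterministic inequality and a count. Because the count holds on each sample path, the random horizon is handled by Jensen's inequality at the end. The forced pulls, on which the original proof relies, appear here only as a term to be absorbed.

**Limitations and Further Applications.** We have not optimized $C$. The comparison of radii uses the additive form of the index, and we make no claim about KL indices or Thompson sampling. On the other hand, Assumptions 3.2 and 3.3 enter only through $\gamma>0$. The proof therefore applies unchanged when the $\mathcal N(i)$ are the closed neighborhoods of any undirected graph on $[K]$ in which each suboptimal arm has a faster neighbor.

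## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- A. Antos, V. Grover and C. Szepesvári. Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411:2712–2728, 2010.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.
- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.
- C. Chen, S. Borgeaud, G. Irving, J.-B. Lespiau, L. Sifre and J. Jumper. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- R. Combes and A. Proutiere. Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*, 2014.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
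- Y. Hou, F. Zhang, C. Du, X. Zhang, J. Pan, T. Pang, C. Du, V. Y. F. Tan and Z. Yang. BanditSpec: Adaptive speculative decoding via bandit algorithms. *ICML*, 2025. arXiv:2505.15141.
- Y. Huang, X. Li, Y. Hou, F. Zhang, J. Pan and V. Y. F. Tan. SP²EC: Adaptive self-speculative decoding for vision-language models. arXiv:2610.18735, 2026.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- H. Saber, P. Ménard and O.-A. Maillard. Forced-exploration free strategies for unimodal bandits. arXiv:2006.16569, 2020.
- H. Saber, P. Ménard and O.-A. Maillard. Indexed minimum empirical divergence for unimodal bandits. *NeurIPS*, 2021. arXiv:2112.01452.
- C. Trinh, E. Kaufmann, C. Vernade and R. Combes. Solving Bernoulli rank-one bandits with unimodal Thompson sampling. *ALT*, 2020. arXiv:1912.03074.

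## Appendix A: Related Work

**Unimodal bandits.** The scheme of leader, local time and forced pulls comes from Combes and Proutiere (2014). They remark that forcing simplifies their analysis but could be removed. Proposition 4.2(a) confirms that it can be removed for the index of SP²EC. Trinh et al. (2020) analyze a Thompson sampling version. Like Huang et al. (2026), they rely on forcing and split the rounds according to how often a better neighbor has been sampled.

Saber et al. (2020, 2021) give the most concise earlier analyses of unimodal bandits that we know, and their algorithms use no forcing. Their comparison of pull counts with the leader is in Lemma 7 of the 2021 paper. They combine it with several families of deviation times and a separate KL deviation bound for underestimated neighbors. Their results concern different indices, independent rewards from exponential families and a fixed horizon, so they do not give Theorem 4.1. We know of no earlier proof of that theorem besides the original.

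**Standard devices.** Bounding the pulls of an arm through the width of its confidence interval is the argument of Auer et al. (2002). Adding a slack $\varepsilon$ so that a union bound over all sample sizes converges is also standard; see Lattimore and Szepesvári (2020, Chapter 8).

## Appendix B: Proofs of Main Results

### B.1 Proof of Theorem 4.1

Set

$$
\varepsilon=\frac{\gamma}{16},\qquad A=\sum_{k=1}^K\frac{8L^2}{(c_k\gamma)^2}.
$$

Since $b(n,1)\to0$, we can fix an integer $n_0\ge1$ such that $b(n,1)\le\varepsilon\min_kc_k$ for all $n>n_0$. These constants depend only on $K$, $L$ and $(\mu_k,c_k)_k$.

We have $b(n,s)^2=b(n,1)^2+L^2\frac{n+1}{n^2}\ln s$. Also $\frac{n+1}{n^2}\ge\frac1n$, and $\frac{n+1}{n^2}\le\frac1{n-1}$ for $n\ge2$. Hence, for every arm $k$,

$$
b(n,s)\ge L\sqrt{\frac{\ln s}{n}}\quad(n\ge1),\qquad
b(n,s)\le c_k\varepsilon+L\sqrt{\frac{\ln s}{n-1}}\quad(n>n_0).\tag{1}
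$$

**Step 1: Few local times are bad.** Let $D_{k,m}=X_t-\mu_k$ if the $m$-th pull of arm $k$ occurs in round $t\le\tau$, and let $D_{k,m}=0$ if there is no $m$-th pull. These variables lie in $[1-\mu_k,\,L+1-\mu_k]$.

They are martingale differences in $m$. Indeed, the event $E_t$ that round $t$ is the $m$-th pull of $k$ belongs to $\mathcal F_{t-1}$, and on $E_t$ the earlier rounds determine $D_{k,1},\dots,D_{k,m-1}$. For any bounded function $f$ of these variables, Assumption 3.1 therefore gives

$$
\mathbb E[fD_{k,m}]=\sum_t\mathbb E\big[\mathbf 1_{E_t}\,f\cdot(X_t-\mu_k)\big]=0 .
$$

Put $Z_{k,n}=\frac1n\sum_{m=1}^nD_{k,m}$, so that $\hat\mu_k(t)-\mu_k=Z_{k,T_k(t)}$ for $K\le t\le\tau$. The Azuma–Hoeffding inequality (Lemma D.1) gives

$$
\mathbb P(|Z_{k,n}|>x)\le2e^{-2nx^2/L^2}\qquad(x>0).\tag{2}
$$

Call an integer $s\ge1$ *bad* if $|Z_{k,n}|>b(n,s)+c_k\varepsilon$ for some $k$ and $n$. Let $B$ be the number of bad integers. By (1), we have $(b(n,s)+c_k\varepsilon)^2\ge L^2(\ln s)/n+c_k^2\varepsilon^2$. Using (2) and $\sum_{n\ge1}e^{-an}\le1/a$, we obtain

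$$
\mathbb E[B]\le\sum_{s\ge1}\sum_{k=1}^K\sum_{n\ge1}\frac{2}{s^2}\,e^{-2nc_k^2\varepsilon^2/L^2}
\le\frac{\pi^2}{6}\sum_{k=1}^K\frac{L^2}{(c_k\varepsilon)^2}.\tag{3}
$$

The right side equals $\frac{16\pi^2}{3}A\le53A$. From now on, fix a sample path on which $\tau$ and $B$ are finite.

**Step 2: One inequality for every leader.** A *decision* is an index $t$ with $K\le t<\tau$. It is *regular* if its pull $I_{t+1}$ is not forced and $s_t$ is not bad. Take a regular decision, write $i=\ell_t$ and $k=I_{t+1}$, and drop the argument $t$ from $\hat\nu_j$ and $r_j$. Since $s_t$ is not bad,

$$
|\hat\nu_j-\nu_j|\le r_j+\varepsilon\qquad\text{for all }j .
$$

Line 1 gives $\hat\nu_k\le\hat\nu_i$, and Line 4 gives $\hat\nu_i+r_i\le\hat\nu_k+r_k$. Hence $r_i\le r_k$, and so

$$
\hat\nu_k=\min\{\hat\nu_i,\hat\nu_k\}\le\min\{\nu_i,\nu_k\}+r_k+\varepsilon .
$$

By Line 4 again, every $j\in\mathcal N(i)$ satisfies

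$$
\nu_j-\varepsilon\;\le\;\hat\nu_j+r_j\;\le\;\hat\nu_k+r_k\;\le\;\min\{\nu_i,\nu_k\}+2r_k+\varepsilon.\tag{4}
$$

Let $g=\max_{j\in\mathcal N(i)}\nu_j-\min\{\nu_i,\nu_k\}$. If $i\ne i^*$, then $g\ge\gamma$ by the definition of $\gamma$. If $i=i^*\ne k$, then $g=\Delta_k$, and $\Delta_k\ge\gamma$ because $i^*\in\mathcal N(k)$.

In both cases $4\varepsilon\le g/4$. If $n=T_k(t)>n_0$, then (4) and (1) give

$$
g\le2\varepsilon+2r_k\le\frac g4+\frac{2L}{c_k}\sqrt{\frac{\ln s_t}{n-1}},
\qquad\text{so}\qquad n-1\le\frac{64}{9}\cdot\frac{L^2\ln s_t}{(c_kg)^2}.
$$

Since $64/9<8$ and $n_0\ge1$, every regular decision, except those with $i=k=i^*$, satisfies

$$
T_k(t)\le n_0+\frac{8L^2\ln s_t}{(c_kg)^2}.\tag{5}
$$

**Step 3: Counting.** We use two facts.

- The decisions with a given leader have local times $1,2,3,\dots$ in order. In particular, at most $B$ of them have a bad local time.
- The decisions that select a given arm $k$ have distinct positive values of $T_k(t)$. In particular, at most $x$ of them satisfy $T_k(t)\le x$.

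*Suboptimal leaders.* Let $N$ be the number of decisions with $\ell_t\ne i^*$, and suppose $N\ge1$. At most $N/3+K$ of them are forced, and at most $KB$ have a bad local time. The others are regular, with $g\ge\gamma$ and $s_t\le N$. Summing (5) over the selected arm shows that there are at most $Kn_0+A\ln N$ of these. Thus

$$
N\le\frac N3+K(1+B+n_0)+A\ln N .
$$

Since $A\ln N\le A\sqrt N\le N/6+3A^2/2$, we get

$$
N\le2K(1+B+n_0)+3A^2,\tag{6}
$$

which also holds if $N=0$.

*The optimal leader.* Consider the decisions with $\ell_t=i^*$. Those that select $i^*$, including all the forced ones, lose no time because $w_{i^*}=0$. At most $B$ have a bad local time. Each remaining decision is regular and selects some $k\in\mathcal N(i^*)\setminus\{i^*\}$, with $g=\Delta_k$ and $s_t\le\tau$. By (5), the number of these that select $k$ is at most

$$
n_0+\frac{8L^2\ln\tau}{(c_k\Delta_k)^2}.\tag{7}
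$$

*The total.* There are at most $K$ initial rounds, and $w_k\le c_{\max}:=\max_jc_j$. By (7), the definition of $\mathrm H$, and then (6),

$$
\begin{aligned}
\sum_{t=1}^{\tau}w_{I_t}
&\le\mathrm H\ln\tau+c_{\max}\,(K+N+B+Kn_0)\\
&\le\mathrm H\ln\tau+3c_{\max}\big(K(1+B+n_0)+A^2\big).
\end{aligned}
$$

Now take expectations. Lemma 3.4, the bound $\mathbb E[B]\le53A$ and Jensen's inequality $\mathbb E[\ln\tau]\le\ln\mathbb E[\tau]$ prove the theorem with

$$
C=3c_{\max}\big(K(1+53A+n_0)+A^2\big).\qquad\blacksquare
$$

### B.2 Proof of Proposition 4.2

**(a)** The proof used only two properties of forced pulls: they select the leader, and at most $N/3+K$ of them occur under suboptimal leaders. Both hold if there are no forced pulls.

**(b)** Choose $\theta\in(0,1/16]$ with $(1-3\theta)^{-2}\le1+\eta$, and define $n_0$ and $B$ using $\varepsilon=\theta\gamma$. Inequalities (1)–(6) remain valid, since they require only $0<\varepsilon\le\gamma/16$. It remains to improve (7).

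Let $M_k$ be the number of $n$ with $Z_{k,n}>c_k\varepsilon$. By (2), $\mathbb E[M_k]\le L^2/(c_k\varepsilon)^2$. Consider the regular decisions with leader $i^*$ that select $k\ne i^*$. All but at most $n_0+M_k$ of them have $n=T_k(t)>n_0$ and $\hat\nu_k\le\nu_k+\varepsilon$. For these, (1) and the first two inequalities of (4) give

$$
\nu_{i^*}-\varepsilon\le\hat\nu_k+r_k\le\nu_k+2\varepsilon+\frac L{c_k}\sqrt{\frac{\ln\tau}{n-1}} .
$$

As $\varepsilon\le\theta\Delta_k$, it follows that $1\le n-1\le(1+\eta)L^2\ln\tau/(c_k\Delta_k)^2$. So (7) can be replaced by

$$
n_0+M_k+\frac{(1+\eta)L^2\ln\tau}{(c_k\Delta_k)^2}.
$$

Summing and taking expectations as before, with (3) bounding $\mathbb E[B]$, proves the claim. $\blacksquare$

## Appendix C: Technical Lemmas

### C.1 Proof of Lemma 3.4

By Lemma D.2, the expected number $m$ of output tokens is the same for all selection rules. Since $\{t\le\tau\}\in\mathcal F_{t-1}$, Tonelli's theorem and Assumption 3.1 give, for any rule,

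$$
m=\sum_{t\ge1}\mathbb E\big[\mathbf 1\{t\le\tau\}X_t\big]=\mathbb E\Big[\sum_{t=1}^\tau\mu_{I_t}\Big].
$$

This is finite because the rule in the statement has $\mathbb E[\tau]<\infty$. As $c_k=\mu_k/\nu_{i^*}+w_k$, the expected wall time of any rule is

$$
\frac{m}{\nu_{i^*}}+\mathbb E\Big[\sum_{t=1}^\tau w_{I_t}\Big].
$$

The second term is nonnegative, and it is zero for the rule that always pulls $i^*$. It therefore equals the regret. $\blacksquare$

### C.2 Proof of Lemma 3.5

Fix $i\ne i^*$. By Assumptions 3.2 and 3.3, the sequence $f(j)=\mu_j-\nu_ic_j=c_j(\nu_j-\nu_i)$ is concave. It has $f(i)=0$ and $f(i^*)>0$. If $j$ is the neighbor of $i$ in the direction of $i^*$, concavity gives $f(j)\ge f(i^*)/|i^*-i|>0$. Hence $\nu_j>\nu_i$. $\blacksquare$

## Appendix D: Supporting Lemmas

These are the only two results quoted from the literature.

**Lemma D.1** (Hoeffding, 1963; Azuma, 1967). *Let $D_1,\dots,D_n$ take values in a fixed interval of length $L$, and suppose that $\mathbb E[D_m\mid D_1,\dots,D_{m-1}]=0$ for each $m$. Then, for all $x>0$,*

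$$
\mathbb P\big(|D_1+\dots+D_n|\ge nx\big)\le2e^{-2nx^2/L^2}.
$$

**Lemma D.2** (Losslessness; Leviathan et al., 2023; in this adaptive form, Hou et al., 2025, Proposition 3.1). *For any rule that selects draft models from the history, the sequence produced by speculative decoding has the same distribution as the sequence produced by autoregressive decoding from the target model.*
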